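# Node-Robust Community Detection at the Kesten–Stigum Threshold for Any Number of Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stochastic block model, communities can be found efficiently above the Kesten–Stigum threshold $d\lambda^2>1$. We ask whether this survives *node corruption*, where an adversary rewrites all edges at $\varepsilon n$ vertices. This was known for two symmetric communities. For more communities, existing node-robust algorithms need the signal to exceed the threshold by a large factor.

We give a polynomial-time algorithm that reaches the threshold in general block models with equal expected degrees and vanishing edge probabilities. In the symmetric model with $q$ communities and $d\lambda^2\ge1+\gamma$, it tolerates a $\mathrm{poly}(\gamma)$ fraction of corrupted vertices and has expected accuracy $1/q+\mathrm{poly}(\gamma)$. Neither polynomial depends on $q$ or $d$, and both parameters may grow with $n$. The algorithm also tolerates $\mathrm{poly}(\gamma)|\lambda|dn$ further edge changes, which is optimal for fixed $\gamma$. The main tool is a first-moment proof that the centered Bethe Hessian of an inhomogeneous random graph has no delocalized negative direction.

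## 1 Introduction

Network data are often supplied by the members of the network, and a dishonest member can falsify all of its links. A clustering method should therefore tolerate a small fraction of arbitrary vertices. How much additional signal does this require?

The standard model for this question is the stochastic block model. Its signal strength is $d\lambda^2$, where $d$ is the average degree and $\lambda$ is the second eigenvalue of the community transition matrix. Efficient recovery is possible above the Kesten–Stigum (KS) threshold $d\lambda^2=1$. For a fixed number of communities, it is conjectured to be impossible below it [DKMZ11].

We show that node corruption does not move this threshold. In the symmetric model, our algorithm succeeds whenever
$$d\lambda^2\ge1+\gamma\qquad\text{and}\qquad\varepsilon\le\mathrm{poly}(\gamma).$$
The number of communities does not appear in the second condition. When it is large, the adversary may control many more vertices than any one community contains.

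### 1.1 Problem Setup

**Definition 1.1 (Block model).** Let $\pi$ be a positive probability vector on $[q]$, and let $K$ be a symmetric nonnegative $q\times q$ matrix with $K\pi=\mathbf 1$. The vertex set $[n]$ has a hidden partition $V_1,\dots,V_q$ with $|V_a|=(1+o(1))\pi_an$, uniformly in $a$. Distinct vertices $i\in V_a$ and $j\in V_b$ are joined independently with probability $dK_{ab}/n$. All parameters may depend on $n$, provided that $\max_{a,b}dK_{ab}/n\to0$.

The condition $K\pi=\mathbf 1$ is the usual requirement that expected degrees do not reveal the communities. Let $J$ be the all-ones matrix, and define
$$T=\mathrm{diag}(\sqrt\pi)\,(K-J)\,\mathrm{diag}(\sqrt\pi).$$
Let $\lambda\in[-1,1]$ be an eigenvalue of $T$ of largest absolute value. Let the columns of $U\in\mathbb R^{q\times r}$ be an orthonormal basis of its eigenspace. The *coherence* of the model is
$$\max_a\frac{\|U_a\|^2}{r\pi_a},$$
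where $U_a$ is row $a$. It lies between $1$ and $1/\min_a\pi_a$.

The *symmetric model* has uniform $\pi$ and $K=(1-\lambda)J+\lambda qI$. It has $r=q-1$ and coherence $1$ for every $q$.

**Definition 1.2 ($(\varepsilon,m)$-corruption).** An adversary who knows the graph and the partition may

1. choose at most $\varepsilon n$ vertices and rewrite all pairs incident to them, and
2. flip at most $m$ other pairs between edge and non-edge.

Let $\Pi$ be the orthogonal projector onto the vectors that are constant on each community and sum to zero. Call a matrix $X$ *flat* if $X\succeq0$ and $X_{ii}\le1$ for all $i$.

**Problem 1.3 (Robust weak recovery).** Given the corrupted graph, find a flat $X$ with $\langle X,\Pi\rangle=\Omega(n)$, and round it to a partition correlated with the communities.

We use two measures of correlation. The *separation* of $\mathcal S\subseteq[n]$ is $\|\Pi\mathbf 1_{\mathcal S}\|^2/n$. It equals the variance of $|\mathcal S\cap V_a|/|V_a|$ when $a$ is the community of a random vertex. The *accuracy* of a labeling $[n]\to[q]$ is the fraction of correct labels under the best permutation of $[q]$.

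**Special cases.** For two symmetric communities, the KS threshold was reached under edge corruption in [DdNS21] and under node corruption in [DdHS23]. For a general model with $q$, $K$ and $d$ fixed, it was reached under edge corruption in [MRW24].

**Difficulty of the general case.** One could prune high-degree vertices, as in [DdHS23], and pass the result to [MRW24]. Any tolerance obtained this way depends on the model, and it must vanish as $d$ grows. Indeed, $\varepsilon n$ vertices touch about $\varepsilon dn$ edges, while near the threshold $O(\sqrt d\,n)$ edge changes can erase the communities. The node-robust algorithms for many communities [LM22, DHL+25] lose at least a large constant factor in signal strength. These works leave the following open.

**Question 1.4.** Can node-robust recovery reach the KS threshold in general block models, with a tolerance that does not deteriorate with the degree or the number of communities?

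### 1.2 Main Results

**Theorem 1.5.** There are universal constants $c,C>0$ such that the following holds. Fix $\gamma\in(0,1]$ and $L\ge1$, and let $\varepsilon=c(\gamma/L)^C$. Consider a block model with $d\lambda^2\ge1+\gamma$ and coherence at most $L$.

There is an $n^{O(1)}$-time algorithm that takes $d,\lambda,\gamma,L$ and an $(\varepsilon,\varepsilon|\lambda|dn)$-corruption of the graph. For large $n$, with probability $1-e^{-\Omega(\varepsilon^2n)}$, it outputs a flat $X$ with
$$\langle X,\Pi\rangle\ge\varepsilon n,\qquad\|X\|_F\le n/\sqrt r.$$
It also outputs a set with expected separation at least $\varepsilon$. In the symmetric model, given $q$, it outputs a labeling with expected accuracy at least $1/q+\varepsilon$.

This answers Question 1.4. Some dependence on coherence is necessary, since the tolerance cannot exceed $(1+o(1))/L$ in general. In the symmetric model, the edge budget is optimal up to a factor depending only on $\gamma$ (Appendix D).

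**Algorithmic ideas.** We use one crude test and one sharp test. The crude test downweights vertices until a loose spectral bound holds. This recovers the clean graph up to a small error in cut norm. The sharp test is a semidefinite program that looks for a flat negative direction of the Bethe Hessian. Its value is stable under cut-norm errors, so the loose constants of the first test affect only the tolerance and not the threshold.

**Remark 1.6.** The core result, Theorem B.2, needs no block structure. It applies to general matrices of edge probabilities with a delocalized signal above the threshold.

**Remark 1.7.** We do not optimize $C$, and our value is large. We treat eigenvector computations and convex programs as exactly solvable.

### 1.3 Related Work

**Recovery without corruption.** The KS threshold was reached for two communities in [Mas14, MNS18], and for more general fixed models in [BLM15, AS18]. A growing number of communities is treated in [CMSW25]. For $q\gg\sqrt n$, uncorrupted recovery is possible even below the threshold [CMSW25, CGV25], and we make no claim that the threshold is optimal there. The Bethe Hessian was proposed for clustering in [SKZ14].

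**Robust recovery.** The closest works are [DdHS23] and [MRW24]. From [MRW24] we take the idea of seeking delocalized negative directions of the Bethe Hessian, with a witness built from walks. Our vertex filter is a weighted version of the one in [AJK+22]. The use of Grothendieck's inequality follows [GV16]. The algorithms of [LM22, DHL+25] obtain minimax misclassification rates at higher signal strength, which we do not attempt.

**Spectra of sparse graphs.** Sharp noise bounds are usually obtained from the trace method for nonbacktracking walks [BLM15]. We use a first-moment argument with Gaussian smoothing, related in spirit to the entropy method of [BS19] for random regular graphs. Sums over self-avoiding paths appear in [Mas14, HS17]. Our determinant estimate is an approximate form of the Ihara–Bass formula.

## 2 Technical Overview

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. Let $\|Z\|_{\infty\to k}=\max_{\|x\|_\infty\le1}\|Zx\|_k$. The clean adjacency matrix is $A$, its diagonal degree matrix is $D$, and $P=\mathbb EA$. The noise is $W=A-P$ and the signal is $M=P-\frac dnJ$. The letters $c,C$ denote universal constants that may change between lines.

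### 2.1 Background: The Bethe Hessian

For $|u|<1$, define the Bethe Hessian and its centered version by
$$H_u=I+\frac{u^2D-uA}{1-u^2},\qquad N_u=H_u+uP.$$
We fix $t$ with $|t|$ slightly below $1/\sqrt d$. The algorithm does not know $P$, so it aims for
$$\bar H=H_t+t\tfrac dnJ=N_t-tM.$$
If $N_t$ is nearly nonnegative on flat matrices, then every flat $X$ on which $\bar H$ is substantially negative correlates with $M$.

### 2.2 Reaching the Threshold: Solving Question 1.4

**Satisfiability: an approximate inverse.** Let $S$ be the sum over self-avoiding paths with edge weights $tW_{ij}$. We show that $N_tS\approx I$. If $Mf=d\lambda f$ and $y=Sf$, then
$$y^\top\bar Hy\approx(1-td\lambda)\|f\|^2.$$
This can be made negative with $t^2d<1$ exactly when $d\lambda^2>1$. We apply $S$ to the whole signal eigenspace and minimize $\|X\|_F$. This forces the output to capture many signal directions at once, which removes the dependence on $q$.

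**Identifiability: a first-moment bound.** We define a Gaussian partition function whose expectation over the graph is at most $1$. Using $S$, we construct a centered Gaussian trial measure showing that its logarithm is at least $-o(n)$. If $N_t$ had a delocalized negative direction, a small shift of the trial measure would make the partition function exponentially large. This argument uses only independence of the edges, bounded row sums, and vanishing edge probabilities.

---

**Roadmap.** Appendix A collects standard tools. Appendix B proves the result for general edge probabilities. Appendix C deduces Theorem 1.5, and Appendix D proves the limits on the corruption budgets.

## A Preliminaries

**Fact A.1 (Grothendieck and Pietsch; see [Tro09]).** Let $Z$ be a real $n\times n$ matrix. Every flat $X$ satisfies $|\langle Z,X\rangle|\le2\|Z\|_{\infty\to1}$. Also, there is a probability vector $\nu$ such that
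$$\|Zx\|^2\le\tfrac\pi2\|Z\|_{\infty\to2}^2\sum_i\nu_ix_i^2\qquad\text{for all }x.$$

**Fact A.2 (Gibbs variational inequality).** For probability measures $\mu,\mu_0$ and $\mu$-integrable $\Psi$,
$$\log\mathbb E_{\mu_0}e^\Psi\ge\mathbb E_\mu\Psi-\mathrm{KL}(\mu\|\mu_0).$$

**Fact A.3 (Bounded differences).** In a product of $n$ probability spaces, suppose $\Pr[\mathcal G]\ge1/2$. A random point has Hamming distance more than $\varepsilon n$ from $\mathcal G$ with probability at most $2e^{-\varepsilon^2n}$.

**Fact A.4 (Clipping).** Let $g\sim\mathcal N(0,X)$ with $X$ flat. Let $g'$ be $g$ clipped coordinatewise to $[-h,h]$. Then $\mathbb E\|g-g'\|^2\le\sum_i\mathbb Eg_i^4/h^2\le3n/h^2$.

**Fact A.5 (Mehler kernel).** For $|t|<1$, let
$$\psi(y,z)=\frac1{\sqrt{1-t^2}}\exp\left(\frac{2tyz-t^2y^2-t^2z^2}{2(1-t^2)}\right).$$
If $(y,z)$ is Gaussian with means $(a,b)$, unit variances and covariance $\varrho$, then
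$$\mathbb E\psi(y,z)=\frac1{1-t\varrho}\exp\left(\frac{tab}{1-t\varrho}\right).$$

*Proof.* The variables $v_\pm=(y\pm z)/\sqrt2$ are independent, with variances $1\pm\varrho$. The exponent equals $\frac{tv_+^2}{2(1+t)}-\frac{tv_-^2}{2(1-t)}$. To each factor, apply
$$\mathbb Ee^{\beta v^2/2}=(1-\beta s)^{-1/2}\exp\left(\frac{\beta\bar v^2}{2(1-\beta s)}\right),$$
which holds for $v\sim\mathcal N(\bar v,s)$ and $\beta s<1$. ∎

## B Robust Recovery for General Edge Probabilities

**Problem B.1.** Fix $\gamma,\kappa\in(0,1]$. The edges of $A$ are independent, with probabilities $P_{ij}$ and $P_{ii}=0$. Assume:

1. $d\ge1$, all row sums of $P$ are at most $(1+o(1))d$, and $p:=\max\{\max_{ij}P_{ij},\,d/n\}\to0$.
2. $\|M\|\le2\sqrt d$.
3. There are a sign $\sigma$ and a matrix $F$ with rows $f_1,\dots,f_n$ of norm at most $1$ such that
$$\|F\|_F^2\ge\kappa n,\qquad\sigma\langle M,FF^\top\rangle\ge(1+\gamma)\sqrt d\,\|F\|_F^2.$$

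Given $d,\gamma,\kappa,\sigma$ and a corrupted graph $A'$, find a flat matrix correlated with $\sigma M$.

**Theorem B.2.** Let $\eta=c\gamma^{17}\kappa^3$ and $\varepsilon=c'(\gamma\eta)^4$ for suitable universal $c,c'>0$. For large $n$, the following holds with probability at least $1-2e^{-\varepsilon^2n}$. On every $(\varepsilon,\varepsilon\sqrt d\,n)$-corruption of $A$, Algorithm 1 returns a flat $X$ with
$$\sigma\langle M,X\rangle\ge\eta\sqrt d\,n,\qquad\|X\|_F\le\|FF^\top\|_F.$$

In this appendix, $O(\cdot)$ and $o(\cdot)$ may depend on $\gamma$ and $\kappa$.

### B.1 Algorithmic Design and Proof of Theorem B.2

Set $t=\sigma/((1+\gamma/2)\sqrt d)$ and $\rho=1-\gamma/3$. For large $n$,
$$1-t^2\ge\tfrac\gamma2,\qquad t^2\sum_jP_{ij}\le\rho,\qquad\|tM\|\le2,\qquad t\langle M,FF^\top\rangle\ge(1+\tfrac\gamma3)\|F\|_F^2.\tag{1}$$
Let $B=t(A-\frac dnJ)$ and $B'=t(A'-\frac dnJ)$. For symmetric $Z$, define
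$$\mathcal H(Z)=I+\frac{t^2d\,(I-\frac tnJ)+t\,\mathrm{diag}(Z\mathbf 1)-Z}{1-t^2}.\tag{2}$$
Then $\mathcal H(B)=\bar H$. By Fact A.1, every flat $X$ satisfies
$$|\langle\mathcal H(Z)-\bar H,X\rangle|\le\tfrac6\gamma\|Z-B\|_{\infty\to1}.\tag{3}$$

**Algorithm 1.** Let $\varepsilon_1=2\varepsilon$ and $\Lambda=2(C_1\varepsilon_1^{-1/4}+1)$, where $C_1$ is the constant in Lemma B.3.

1. *Crude test.* Start with weights $\omega=\mathbf 1$. Write $Q=\mathrm{diag}(\sqrt\omega)$ and $\hat B=QB'Q$. While $\|\hat B\|>\Lambda$:
   - take a unit eigenvector $v$ of $\hat B$ whose eigenvalue has largest absolute value;
   - replace each $\omega_i$ by $\omega_i-av_i^2$, where $a=\min_{i:v_i\ne0}\omega_i/v_i^2$.
2. *Sharp test.* Output the flat $X$ of least Frobenius norm with $\langle\mathcal H(\hat B),X\rangle\le-3\eta n$.

Each iteration of Step 1 sets a new weight to zero, so there are at most $n$ iterations. Step 2 is a semidefinite program. Correctness rests on four lemmas.

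**Lemma B.3 (Spread).** There is a universal $C_1$ such that, with probability at least $0.9$, some probability vector $\nu$ satisfies
$$\|Bx\|^2\le C_1^2\,n\sum_i\nu_ix_i^2\qquad\text{for all }x.\tag{4}$$
In that case, every matrix $Z$ with rows of norm at most $1$ satisfies
$$\|\bar HZ\|_F,\ \|N_tZ\|_F\le C\sqrt n/\gamma.\tag{5}$$

**Lemma B.4 (Repair).** If (4) holds and $A'$ is an $(\varepsilon_1,\varepsilon_1\sqrt d\,n)$-corruption of $A$, then $\|\hat B-B\|_{\infty\to1}\le C\varepsilon_1^{1/4}n$.

**Lemma B.5 (Satisfiability).** With probability at least $0.8$, some flat $X^*$ has $\langle\bar H,X^*\rangle\le-4\eta n$ and $\|X^*\|_F\le\|FF^\top\|_F$.

**Lemma B.6 (Identifiability).** With probability at least $0.85$, every flat $X$ has $\langle N_t,X\rangle\ge-\eta n$.

*Proof of Theorem B.2.* Call a graph *good* if it satisfies the conclusions of Lemmas B.3, B.5 and B.6. This has probability at least $1/2$.

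Suppose $A'$ is an $(\varepsilon_1,\varepsilon_1\sqrt d\,n)$-corruption of a good graph. By (3), Lemma B.4 and the choice of $c'$, we have $|\langle\mathcal H(\hat B)-\bar H,X\rangle|\le\eta n/2$ for all flat $X$. Hence $X^*$ is feasible, which gives the Frobenius bound. The output has $\langle\bar H,X\rangle\le-2\eta n$, so
$$t\langle M,X\rangle=\langle N_t,X\rangle-\langle\bar H,X\rangle\ge\eta n.$$
Since $|t|\le1/\sqrt d$, this gives the correlation bound.

To amplify the probability, view $A$ as $n$ independent blocks, where block $i$ lists the edges from $i$ to later vertices. By Fact A.3, with the stated probability, $A$ differs from a good graph only on pairs incident to at most $\varepsilon n$ vertices. Every allowed corruption of $A$ is then an $(\varepsilon_1,\varepsilon_1\sqrt d\,n)$-corruption of that graph. ∎

### B.2 Repairing the Graph

*Proof of Lemma B.3.* Let $W^+$ be the strict upper triangle of $W$. Fix $x\in\{\pm1\}^n$. The variables $\xi_i=(W^+x)_i$ are independent and have variance at most $2d$. Bernstein's inequality gives $\Pr[|\xi_i|\ge z]\le2e^{-z^2/(8d)}$ for $z\le6d$. Therefore
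$$\mathbb E\exp\left(\frac{\min\{\xi_i^2,36d^2\}}{16d}\right)\le3.$$
By Markov's inequality and a union bound, $\sum_i\min\{\xi_i^2,36d^2\}\le32dn$ for all sign vectors, except with probability $(6/e^2)^n$.

Let $d_i=\mathbb ED_{ii}\le2d$. For every sign vector, $|\xi_i|\le|D_{ii}-d_i|+4d$. Thus $|\xi_i|>6d$ implies $|\xi_i|\le3|D_{ii}-d_i|$. By Markov's inequality, $\sum_i(D_{ii}-d_i)^2\le40dn$ with probability at least $0.95$.

The same argument applies to the lower triangle. Hence $\|W\|_{\infty\to2}\le C\sqrt{dn}$ with probability at least $0.9$. Since $B=tW+tM$, Fact A.1 gives (4).

Summing (4) over the columns of $Z$ gives $\|BZ\|_F\le C_1\sqrt n$. Also $\|\mathrm{diag}(B\mathbf 1)Z\|_F\le\|B\mathbf 1\|\le C_1\sqrt n$. Now (5) follows from (1) and (2). ∎

*Proof of Lemma B.4.* Let $\mathcal U$ contain the rewritten vertices and those incident to more than $\sqrt d$ of the other flips. Then $|\mathcal U|\le3\varepsilon_1n$.

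Let $\mathcal C$ contain the vertices outside $\mathcal U$ with $\nu_i\le1/(\sqrt{\varepsilon_1}\,n)$. Its complement has size at most $4\sqrt{\varepsilon_1}\,n$. On $\mathcal C\times\mathcal C$, the matrix $B$ has norm at most $C_1\varepsilon_1^{-1/4}$, and $B'-B$ has absolute row sums at most $1$. So $\|B'_{\mathcal C\mathcal C}\|\le\Lambda/2$.

In each iteration, the eigenvalue equation restricted to $\mathcal C$ gives
$$\|\hat B\|\,\|v_{\mathcal C}\|\le\tfrac\Lambda2\|v_{\mathcal C}\|+\|\hat B\|\,\|v_{\mathcal C^c}\|.$$
Hence $\|v_{\mathcal C^c}\|^2\ge1/5$. At least a fifth of all removed weight therefore comes from $\mathcal C^c$, and
$$\|(I-Q)\mathbf 1\|^2\le\sum_i(1-\omega_i)\le20\sqrt{\varepsilon_1}\,n.$$
For $x,y\in[-1,1]^n$, inequality (4) now gives
$$x^\top(B-QBQ)y=\langle(I-Q)x,By\rangle+\langle BQx,(I-Q)y\rangle\le C\varepsilon_1^{1/4}n.$$

It remains to bound $\Delta=\hat B-QBQ$ at termination. We have $\|\Delta\|_{\infty\to2}\le(\Lambda+C_1)\sqrt n$. The absolute entries of $\Delta$ on $\mathcal U^c\times\mathcal U^c$ sum to at most $2\varepsilon_1n$. Thus
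$$\begin{aligned}x^\top\Delta y&=x_{\mathcal U}^\top\Delta y+x_{\mathcal U^c}^\top\Delta y_{\mathcal U}+x_{\mathcal U^c}^\top\Delta y_{\mathcal U^c}\\&\le2\sqrt{3\varepsilon_1}\,(\Lambda+C_1)n+2\varepsilon_1n\le C\varepsilon_1^{1/4}n.\qquad∎\end{aligned}$$

### B.3 An Approximate Inverse

A *path* is a self-avoiding path in the complete graph, possibly of length zero. For $u$ between $0$ and $t$, put $w_e=uW_e$ and define
$$(S_u)_{ik}=\sum_{\text{paths from }i\text{ to }k}\ \prod_{e\in\text{path}}w_e.$$
The matrix $S_u$ is symmetric and has unit diagonal. It is used only in the analysis.

Products over distinct edge sets are orthogonal, and distinct paths from a given vertex have distinct edge sets. Also $\mathbb Ew_e^2\le u^2P_e$. So by (1), the paths of length $k$ from a given vertex have total second moment at most $\rho^k$.

**Claim B.7.** Let $F$ be any deterministic matrix with rows $f_i$ of norm at most $1$. Let $y_i$ be row $i$ of $S_uF$. Then, uniformly in $i$ and $u$,
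$$\mathbb E\|y_i\|^2\le\frac1{1-\rho},\qquad\mathbb E\|(N_uS_uF-F)_i\|^2=O\big(p\,u^2/t^2\big).$$

*Proof.* The first bound follows from orthogonality. For the second, fix $i$ and write $w_j=w_{ij}$. For $j\ne i$, define four partial sums:

- $a_j$ is the part of $y_j$ from paths that avoid $i$;
- $b_j$ is the part of $y_i$ from paths that avoid $j$;
- $\ell_j$ is the part of $y_j$ from paths that reach $i$ after two or more steps;
- $\ell'_j$ is the part of $y_i$ from paths that reach $j$ after two or more steps.

None of these involves the edge $ij$, and
$$y_i=f_i+\sum_jw_ja_j,\qquad y_i=b_j+w_ja_j+\ell'_j,\qquad y_j=a_j+w_jb_j+\ell_j.$$
Let $\alpha_j=u^2A_{ij}/(1-u^2)$ and $\beta_j=w_j+u\alpha_j$. Row $i$ of $N_uS_uF$ is $y_i+\sum_j(\alpha_jy_i-\beta_jy_j)$. Substituting the three identities gives
$$(N_uS_uF-F)_i=\sum_j\Big[\alpha_j(w_j-u)\,a_j+(\alpha_j-\beta_jw_j)\,b_j+\alpha_j\ell'_j-\beta_j\ell_j\Big].\tag{6}$$

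Each of the four sums has the form $\sum_jc_j\xi_j$, where $c_j$ is a function of $A_{ij}$. So $c_j-\mathbb Ec_j$ is a multiple of $W_{ij}$. Each monomial of $(c_j-\mathbb Ec_j)\xi_j$ has at most three edges at $i$, and hence occurs for at most three values of $j$. Orthogonality and Cauchy–Schwarz give
$$\Big\|\sum_jc_j\xi_j\Big\|_{L^2}\le\Big(\sum_j|\mathbb Ec_j|+\Big(3\sum_j\mathrm{Var}\,c_j\Big)^{1/2}\Big)\max_j\|\xi_j\|_{L^2}.\tag{7}$$

Checking the cases $A_{ij}=0,1$ shows that the first two coefficients in (6) have absolute value at most $p(2\alpha_j+u^2P_{ij})$. For them, the first factor in (7) is $O(p|u/t|)$ and the second is $O(1)$.

For $\alpha_j$ and $\beta_j$, the first factor is $O(1)$. A path counted in $\ell_j$ or $\ell'_j$ has one step into a prescribed vertex, and that step has second moment at most $u^2p$. Summing over the parts before and after it bounds $\mathbb E\|\ell_j\|^2$ and $\mathbb E\|\ell'_j\|^2$ by $u^2p/(1-\rho)^2$. Since $|t|\le1$, all four sums have $L^2$ norm $O(\sqrt p\,|u/t|)$. ∎

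### B.4 Satisfiability

Take $u=t$, and let $Y=S_tF$ for the signal matrix $F$. For a constant $R$, let $Y^R$ be the part of $Y$ from paths of length at most $R$.

**Claim B.8.** For large $n$, each row of $Y^R$ has $\mathbb E\|y^R_i\|^6\le C\gamma^{-11}$. Moreover,
$$\mathbb E\|(Y^R)^\top Y^R\|_F^2\le C\gamma^{-2}\|F^\top F\|_F^2.$$

*Proof.* Let $s_e=t^2P_e$. The product of the weights of a tuple of paths has expectation zero if some edge is used exactly once. Otherwise, since $|w_e|\le1$, the expectation has absolute value at most $\prod_es_e$, where $e$ ranges over the union of the paths.

Fix the isomorphism type of a tuple with connected union, and pin one vertex. The sum of $\prod_es_e$ over the labelings of the other vertices is at most $\rho^k$ if the union is a tree with $k$ edges. It is at most $p$ if the union has a cycle: sum over a spanning tree and bound each remaining edge by $p$.

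Expand $\|y_i^R\|^6$ over six paths from $i$. There are $O_R(1)$ types with a cycle, and they contribute $o(1)$. A tuple whose union is a tree is determined by that tree, its root and the six endpoints. Suppressing all other vertices of degree two leaves one of a bounded number of marked trees, each with at most $11$ edges. Summing over the lengths of these edges gives $C(1-\rho)^{-11}$.

For the second bound, orthogonality and reversal of paths give
$$\mathbb E(Y^R)^\top Y^R\preceq F^\top F/(1-\rho).$$
The total variance of the entries of $(Y^R)^\top Y^R$ expands into covariances between a pair of paths from $i$ and a pair from $k$. The coefficients have absolute value at most $1$. Such a covariance vanishes unless the pairs share an edge, and it is at most $2\prod_es_e$ in absolute value. Summing over connected types pinned at $i$ gives total variance $O_R(n)$.

Finally, $\|tM\|_F^2\le4pn$. By (1) and Cauchy–Schwarz, $\|F^\top F\|_F\ge\kappa n/\|tM\|_F=\omega(\sqrt n)$. So the variance is negligible. ∎

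*Proof of Lemma B.5.* A nonempty edge set comes from at most two directed paths. Orthogonality therefore gives
$$\mathbb E\|tM(Y-F)\|_F^2\le\frac{2\|tM\|_F^2}{1-\rho}=o(n),\qquad\mathbb E\langle Y-F,F\rangle^2=O(n).$$
Let $\Gamma=F-tMF$, so that $\|\Gamma\|_F\le3\sqrt n$. By these estimates, Claim B.7 and (1), with probability $1-o(1)$,
$$\|\bar HY-\Gamma\|_F=o(\sqrt n),\qquad\langle Y,\Gamma\rangle\le-\tfrac{\gamma\kappa}3n+o(n).\tag{8}$$

Let $b=C_2\gamma^{-8}/\kappa$ for a large universal $C_2$. Choose $R$ with $\rho^{R+1}/(1-\rho)\le b^{-4}$. Obtain $Z$ from $Y^R$ by zeroing all rows of norm greater than $b$. Then
$$\mathbb E\|Y-Z\|_F^2\le2nb^{-4}+2b^{-4}\sum_i\mathbb E\|y_i^R\|^6.$$
By Claim B.8 and Markov's inequality, with probability at least $0.95$,
$$\|Y-Z\|_F\le C\gamma^{-6}b^{-2}\sqrt n,\qquad\|ZZ^\top\|_F\le C\gamma^{-1}\|FF^\top\|_F.\tag{9}$$

With probability at least $0.8$, the bounds (5), (8) and (9) all hold. By (5), $\|\bar HZ\|_F\le Cb\sqrt n/\gamma$. Hence
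$$\begin{aligned}\langle Z,\bar HZ\rangle&=\langle Z,\bar HY\rangle-\langle\bar HZ,Y-Z\rangle\\&=\langle Y,\Gamma\rangle-\langle\Gamma+\bar HZ,\,Y-Z\rangle+o(n)\\&\le-\tfrac{\gamma\kappa}3n+C\gamma^{-7}b^{-1}n+o(n)\le-\tfrac{\gamma\kappa}4n.\end{aligned}$$
Take $X^*=ZZ^\top/b^2$ and $\eta=\gamma\kappa/(16b^2)$. The matrix $X^*$ is flat, and (9) gives its Frobenius bound. ∎

### B.5 Identifiability

Let $m$ be the number of edges of $A$. In this subsection, a random error written as $o(1)$ or $o(n)$ has expected absolute value of that order. We first construct the covariance of the trial measure.

**Claim B.9.** There is a positive definite matrix $\Sigma=\Sigma(A)$ with unit diagonal such that
$$\log\det\Sigma\ge m\log(1-t^2)-o(n),\qquad\langle H_t,\Sigma\rangle\le n+o(n),\qquad|t|\sum_{i,j}P_{ij}|\Sigma_{ij}|=o(n).$$

*Proof.* Let $\tau=\frac1n\mathrm{tr}$ and $\|Z\|_{(k)}=(\mathbb E\,\tau|Z|^k)^{1/k}$. These norms satisfy Hölder's inequality.

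*Step 1: the resolvent.* We can write
$$N_u=I+\frac{u^2D-uW-u^3P}{1-u^2}.$$
Let $N'_u$ be the derivative in $u$. Both $N_u$ and $tN'_u$ are combinations of $I$, $t^2D$, $tW$ and $t^2P$ with $O(1)$ coefficients. We have $\mathbb ED_{ii}^4=O(d^4)$, $\mathbb E\tau((tW)^4)\le3$ and $\|t^2P\|\le1$. Hence $\|N_u\|_{(4)}$ and $\|tN'_u\|_{(4)}$ are $O(1)$.

Let $\mathcal E_u=N_uS_u-I$. Claim B.7 with $F=I$ gives
$$\|S_u\|_{(2)}=O(1),\qquad\|\mathcal E_u\|_{(2)}=O(\sqrt p\,|u/t|).$$
Put $\delta=p^{1/4}$ and $G_u=(N_u+\mathrm i\delta I)^{-1}$. Then $\|\delta G_u\|\le1$ and
$$S_u=G_u+G_u\mathcal E_u+\mathrm i\delta G_uS_u.$$
It follows that $\|G_u\|_{(2)}=O(1)$. Hence $\|\delta G_u\|_{(4)}\le\|\delta G_u\|_{(2)}^{1/2}=O(\sqrt\delta)$. Applying Hölder's inequality to the same identity gives
$$\|G_u-S_u\|_{(4/3)}=O(\sqrt\delta).\tag{10}$$

*Step 2: the determinant.* Direct differentiation gives
$$uN'_u=\frac{1+u^2}{1-u^2}(N_u-I)+\frac{u^2D-2u^3P}{1-u^2}.$$
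Since $S_u$ has unit diagonal,
$$\tau(N'_uS_u)=\frac{u\,\tau(D)}{1-u^2}+\frac{(1+u^2)\,\tau(\mathcal E_u)}{u(1-u^2)}-\frac{2u^2\,\tau(PS_u)}{1-u^2}.$$
The last two terms are $O(\sqrt p/|t|)$ in $L^1$, because $\|tP\|_{(2)}\le\sqrt p$.

For the principal logarithm, $\frac{\mathrm d}{\mathrm du}\tau\log(N_u+\mathrm i\delta I)=\tau(N'_uG_u)$. Integrate from $0$ to $t$, using (10), $N_0=I$ and $\tau(D)=2m/n$. We obtain
$$\tau\log(N_t+\mathrm i\delta I)=-\tfrac mn\log(1-t^2)+o(1).\tag{11}$$

Let $\Sigma_0=(N_t^2+\delta^2I)^{-1/2}$. Then $\tau(N_t\Sigma_0)\le1$ and $\|\Sigma_0\|_{(2)}=\|G_t\|_{(2)}=O(1)$. The real part of (11) gives $\log\det\Sigma_0=m\log(1-t^2)+o(n)$.

Write $G_t=\Sigma_0e^{-\mathrm i\Theta}$, where $\Theta=\arg(N_t+\mathrm i\delta I)$ has spectrum in $(0,\pi)$. The imaginary part of (11) gives $\mathbb E\tau(\Theta)=o(1)$, so $\|\Theta\|_{(2)}=o(1)$. Therefore
$$\|\Sigma_0-S_t\|_{(1)}\le\|\Sigma_0\|_{(2)}\|\Theta\|_{(2)}+\|G_t-S_t\|_{(1)}=o(1).$$
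In particular, the diagonal entries $c_i$ of $\Sigma_0$ satisfy $\sum_i|c_i-1|=o(n)$.

*Step 3: the diagonal.* Define
$$Q=\mathrm{diag}\big(\max\{c_i,1\}^{-1/2}\big),\qquad\Delta=\mathrm{diag}\big((1-c_i)_+\big),\qquad\Sigma=Q\Sigma_0Q+\Delta.$$
Then $\Sigma$ is positive definite with unit diagonal. Also $\log\det\Sigma\ge\log\det\Sigma_0-\sum_i|c_i-1|$, which is the first bound.

The entries of $I-Q$ and $\Delta$ lie in $[0,\min\{1,|c_i-1|\}]$. So both matrices have $\|\cdot\|_{(4)}=o(1)$. Hölder's inequality gives
$$\tau(N_t\Sigma)=\tau(N_t\Sigma_0)+\tau\big((QN_tQ-N_t)\Sigma_0\big)+\tau(N_t\Delta)\le1+o(1).$$
Finally,
$$\mathbb E\,|t|\sum_{i,j}P_{ij}|\Sigma_{ij}|\le n\|tP\|_{(2)}\|\Sigma\|_{(2)}=o(n).$$
This is the third bound. The second follows because $H_t=N_t-tP$. ∎

*Proof of Lemma B.6.* With $\psi$ as in Fact A.5, define
$$\mathcal Z(A)=\mathbb E_{y\sim\mathcal N(0,I)}\prod_{i<j}\psi(y_i,y_j)^{A_{ij}}\,e^{-P_{ij}(\psi(y_i,y_j)-1)}.$$
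For fixed $y$, we have $\mathbb E\psi^{A_{ij}}=1+P_{ij}(\psi-1)\le e^{P_{ij}(\psi-1)}$. By independence of the edges, $\mathbb E\mathcal Z\le1$. Hence $\mathbb E(\log\mathcal Z)_+\le1$.

The logarithm $\Psi$ of the integrand satisfies
$$2\Psi(y)=-m\log(1-t^2)-y^\top(H_t-I)y-\sum_{i,j}P_{ij}\big(\psi(y_i,y_j)-1\big).$$
Fix the graph, and take any $x\in[-1,1]^n$ and $\theta\in(0,1]$. Apply Fact A.2 with $\mu=\mathcal N(\theta x,\Sigma)$, for which
$$2\,\mathrm{KL}(\mu\|\mathcal N(0,I))=\mathrm{tr}\,\Sigma+\theta^2\|x\|^2-n-\log\det\Sigma.$$
This gives
$$2\log\mathcal Z\ge\big[\log\det\Sigma-m\log(1-t^2)\big]+\big[n-\langle H_t,\Sigma\rangle\big]-\theta^2x^\top H_tx-\sum_{i,j}P_{ij}\big(\mathbb E_\mu\psi(y_i,y_j)-1\big).\tag{12}$$
By Claim B.9, both brackets are at least $-o(n)$.

Since $|t|$ is bounded away from $1$, Fact A.5 gives
$$\mathbb E_\mu\psi(y_i,y_j)\le e^{t\theta^2x_ix_j}+O(|t\Sigma_{ij}|)\le1+t\theta^2x_ix_j+t^2\theta^4+O(|t\Sigma_{ij}|).$$
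So the last sum in (12) is at most $\theta^2t\,x^\top Px+\theta^4n+o(n)$.

None of the error terms depends on $x$ or $\theta$. Thus there is a random variable $\xi\ge0$ with $\mathbb E\xi=o(1)$ such that
$$x^\top N_tx\ge-\big(\theta^2+\xi/\theta^2\big)n\qquad\text{for all }x\in[-1,1]^n,\ \theta\in(0,1].\tag{13}$$

Now let $X$ be flat, and take $g,g'$ as in Fact A.4. Regard their coordinates as rows in $L^2$, each of norm at most $1$. When (5) holds,
$$\big|\langle N_t,X\rangle-\mathbb E_g\,g'^\top N_tg'\big|=\big|\mathbb E_g(g-g')^\top N_t(g+g')\big|\le\frac{Cn}{\gamma h}.$$
Applying (13) to $g'/h$ gives
$$\langle N_t,X\rangle\ge-\Big(\frac C{\gamma h}+h^2\theta^2+\frac{h^2\xi}{\theta^2}\Big)n.$$
Choose the constant $h$, and then the constant $\theta$, so that each of the first two terms is at most $\eta/3$. The third is at most $\eta/3$ with probability $1-o(1)$. Since (5) holds with probability at least $0.9$, the lemma follows. ∎

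## C Robust Recovery in Block Models

We now prove Theorem 1.5.

### C.1 Reduction to Theorem B.2

**Thinning.** Keep each pair independently with probability $(1+\gamma)/(d\lambda^2)$, and delete the edges on all other pairs. In the analysis, use the same coins for the clean graph. The thinned clean graph is a block model with degree $d'=(1+\gamma)/\lambda^2\ge1$.

By a Chernoff bound, at most $2\varepsilon|\lambda|d'n\le3\varepsilon\sqrt{d'}\,n$ of the extra flips survive, except with probability $e^{-\varepsilon n/3}$. So we may assume that $d\lambda^2=1+\gamma$ and that the input is a $(3\varepsilon,3\varepsilon\sqrt d\,n)$-corruption.

**Checking the assumptions.** The row sums of $P$ are at most $(1+o(1))d$ because $K\pi=\mathbf 1$. Let $\Phi\in\mathbb R^{n\times q}$ have columns $\mathbf 1_{V_a}/\sqrt{|V_a|}$. The assumption on community sizes gives
$$\|M-d\,\Phi T\Phi^\top\|=o(d|\lambda|)=o(\sqrt d).\tag{14}$$
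In particular, $\|M\|\le2\sqrt d$.

Take $F=\sqrt{n/(2Lr)}\,\Phi U$. By the coherence bound, its rows have norm at most $1$. Also,
$$\|F\|_F^2=\frac n{2L},\qquad\|FF^\top\|_F\le\frac n{\sqrt r},\qquad\langle M,FF^\top\rangle=(1+o(1))\,d\lambda\,\|F\|_F^2.$$
Since $\sqrt{1+\gamma}>1+\gamma/3$, Theorem B.2 applies with gap $\gamma/3$, $\kappa=1/(2L)$ and $\sigma=\mathrm{sign}\,\lambda$.

**Correlation with the communities.** We have $T\sqrt\pi=0$ and $\|\Phi\sqrt\pi-\mathbf 1/\sqrt n\|=o(1)$. So (14) implies $\sigma M\preceq\sqrt{2d}\,\Pi+o(\sqrt d)I$. The output of Algorithm 1 therefore satisfies
$$\langle X,\Pi\rangle\ge\zeta n,\qquad\|X\|_F\le n/\sqrt r,\qquad\text{where }\zeta=\eta/2.\tag{15}$$

### C.2 Rounding

**A separating set.** Draw $g'$ as in Fact A.4 with $h=8/\zeta$. Then
$$\mathbb E\|\Pi g'\|^2\ge\zeta n-2\sqrt3\,n/h\ge\zeta n/2.$$
Put each $i$ in $\mathcal S$ with probability $(1+g'_i/h)/2$. By Jensen's inequality and $\Pi\mathbf 1=0$, the expected separation is at least $\zeta/(8h^2)=\zeta^3/512$.

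**A labeling for large $q$.** Consider the symmetric model. Call an ordered pair $(i,j)$ *close* if $X_{ij}\ge\zeta/2$. By (15), there are at most $8n^2/(q\zeta^2)$ close pairs. Also,
$$\sum_a\frac1{|V_a|}\sum_{i,j\in V_a}X_{ij}=\langle X,\Pi+J/n\rangle\ge\zeta n.$$
Since $X_{ij}\le1$, at least $(1-o(1))\zeta n^2/(2q)$ close pairs lie within a community.

Let $\beta=64/\zeta^3$. Call a vertex *heavy* if it is close to more than $\beta n/q$ vertices. At most $\zeta n/8$ vertices are heavy. Hence at least $\zeta n^2/(5q)$ close pairs lie within a community and have no heavy endpoint. Call these pairs *useful*.

Draw $k=\lceil q/(2\beta+4)\rceil$ independent uniform pivots. Label each vertex by the index of the first pivot close to it, or arbitrarily if there is none. For the analysis, match an index to its pivot's community whenever no earlier pivot lies in that community. Extend this matching to a permutation.

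Fix a useful pair $(i,j)$ and an index $l\le k$. Consider the event that pivot $l$ equals $i$, and that no earlier pivot is close to $j$ or lies in the community of $j$. Its probability is at least
$$\frac1n\Big(1-\frac{(k-1)(\beta+2)}q\Big)\ge\frac1{2n}.$$
On this event, $j$ is labeled correctly. For fixed $j$, these events are disjoint over $(i,l)$. The expected accuracy is therefore at least
$$\frac{k\zeta}{10q}\ge a_0:=\frac\zeta{10(2\beta+4)}.$$
If $q\ge2/a_0$, this is at least $1/q+a_0/2$.

**A labeling for small $q$.** If $q<2/a_0$, give one label to $\mathcal S$ and another to its complement. Match them to two communities with the largest and smallest values of $|\mathcal S\cap V_a|/|V_a|$. The range of these fractions is at least their variance. So the expected accuracy is at least
$$\frac{1+\zeta^3/512}q-o(1)\ge\frac1q+c\zeta^7.$$

The tolerance and all the guarantees above are bounded below by $c(\gamma/L)^C$. The failure event changes the expectations by $o(1)$. This proves Theorem 1.5. ∎

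## D Hardness

**Proposition D.1.** In each case below, an adversary can make the observed graph $o(1)$-close in total variation to $G(n,d/n)$, whatever the hidden partition.

1. In the symmetric model with $d\lambda^2\ge1$, using a $(0,2|\lambda|dn)$-corruption.
2. For each $L>1$, in some model with coherence $L$ and $d\lambda^2=2$, using a $((1+o(1))/L,0)$-corruption.

*Proof.* For Part 1, couple each pair optimally and independently with a Bernoulli$(d/n)$ variable. The expected number of disagreements is
$$\sum_{i<j}|P_{ij}-d/n|\le(1+o(1))|\lambda|dn.$$
By Chebyshev's inequality, the number is within the budget with probability $1-o(1)$.

For Part 2, take
$$\pi=\Big(\tfrac1{2L},\tfrac1{2L},1-\tfrac1L\Big),\qquad K=\begin{pmatrix}2&0&1\\0&2&1\\1&1&1\end{pmatrix},\qquad d=2L^2.$$
Then $\lambda=1/L$, with eigenvector $(1,-1,0)/\sqrt2$, and the coherence is $L$. The adversary resamples every pair incident to $V_1\cup V_2$ as a Bernoulli$(d/n)$ variable. ∎
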